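# Limits of approximation for the bi-linear SDP relaxation of bi-quadratic optimization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the bi-linear semidefinite programming (SDP) relaxation of bi-quadratic optimization over unit spheres with quadratic side constraints. Its known approximation ratio, measured from the average value of the objective, is of order $\rho^{-2}$ at best, where $\rho$ is the larger dimension. We prove that the exponent 2 is optimal unless P = NP, and that under Gap-ETH at most a factor of order $(\ln\rho)^2$ can be gained. We then give a randomized polynomial time algorithm with ratio $\Omega((\ln\rho)^{3/2}/\rho^2)$, provided that the side constraints are not too numerous and not nearly tight at the centre. This order is optimal if approximating a cubic form on the sphere within some constant factor requires exponential time.

KEY WORDS: bi-quadratic optimization; bi-linear semidefinite programming; approximation solution; hardness of approximation

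## 1. INTRODUCTION

This paper concerns the bi-quadratic program

$$\begin{aligned}\min\quad&\sum_{i,s=1}^n\sum_{j,t=1}^m a_{ijst}x_iy_jx_sy_t\\ \text{s.t.}\quad&\|x\|=\|y\|=1,\quad x^\top M^kx\le1\ \ (1\le k\le p),\quad y^\top N^ly\le1\ \ (1\le l\le q),\end{aligned}\tag{1}$$

where $\mathscr A=(a_{ijst})$ is partially symmetric and $M^k,N^l\succeq0$. Its bi-linear SDP relaxation is

$$\phi_{\min}:=\min\{\phi(X,Y):=(\mathscr AX)\cdot Y\mid X\in\mathscr X,\ Y\in\mathscr Y\},\tag{2}$$

where $\mathscr X=\{X\succeq0\mid \operatorname{Tr}X=1,\ M^k\cdot X\le1\text{ for all }k\}$ and $\mathscr Y$ is defined likewise. For $p=q=0$, the two problems are equivalent [2]. We put $\rho=\max\{m,n\}$ and adopt the following assumption from [1].

*Assumption 1*
$\gamma:=\max_{k,l}\{\operatorname{Tr}M^k/n,\ \operatorname{Tr}N^l/m\}<1$, where $\gamma=0$ if $p=q=0$.

The centre $(I_n/n,I_m/m)$ is then feasible. Its value $\bar\phi$ is the average of the objective of (1) over the two spheres. A feasible pair is an *$r$-approximation solution* of (2) if

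$$\phi(X,Y)-\bar\phi\le r(\phi_{\min}-\bar\phi).\tag{3}$$

Ling, Nie, Qi and Ye [2] obtained $r=1/(2\rho^2)$ for $p=q=0$. Ling, Zhang and Qi [1, Theorem 5.1] obtained

$$r=\frac{(1-\gamma)^2}{(\sqrt{p+q+2}+\gamma)^2\,\rho(\rho-1)}\tag{4}$$

in general; see [3, 4] for related models. The guarantee in [1] is written as $\phi(X,Y)\le r\phi_{\min}$, and its proof uses $\bar\phi\le0$. As a worst-case statement this is equivalent to (3), because subtracting a constant from the objective makes $\bar\phi=0$.

We ask how far (4) can be improved. Our answer is as follows; the complexity hypotheses are stated in Section 2.

*Theorem 1.1*

**(a)** Even for $m=n$ and $p=q=0$, no polynomial time algorithm for (2) has ratio $h(\rho)/\rho^2$ in any of the following cases, where $\epsilon>0$ is fixed:

- (i) $h(\rho)=\rho^\epsilon$, assuming P $\ne$ NP;
- (ii) $h(\rho)=(\ln\rho)^{2+\epsilon}$, assuming ETH;
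- (iii) $h(\rho)/(\ln\rho)^2\to\infty$, assuming Gap-ETH;
- (iv) $h(\rho)/(\ln\rho)^{3/2}\to\infty$, assuming Hypothesis C on cubic forms.

**(b)** There is an absolute constant $c>0$ such that, whenever $1-\gamma\ge\rho^{-1/30}$ and $\ln(p+q+1)\le\rho^{1/30}$, a $c(\ln\rho)^{3/2}/\rho^2$-approximation solution of (2) can be found in randomized polynomial time.

Part (a) covers randomized algorithms under the randomized versions of the hypotheses. Thus, in the range of (b), the parameters $p,q,\gamma$ can be removed from (4) altogether. Gap-ETH determines the best ratio up to a factor of order $\sqrt{\ln\rho}$, and Hypothesis C determines it up to a constant. Hypothesis C is not a standard assumption, and we do not know how to derive it from Gap-ETH.

Larger ratios are known when quality is measured from the *maximum* of the objective [5, 6], but that weaker notion does not imply (3). In quantum information, the separable ball of Gurvits and Barnum [7] corresponds to the ratio $1/(mn)$. Symmetric extensions of level $\kappa$ gain a factor linear in $\kappa$ at cost $\rho^{O(\kappa)}$ [8]. The closest algorithms are the additive schemes of [9, 10], which in time $2^{O(\kappa)}$ times a polynomial reach an error of at best about $\kappa^{-1/2}$ times the Frobenius norm. We detect negative values at scale $\kappa^{-3/2}$ in a larger norm, and show that the larger norm costs nothing in (3).

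Several ingredients have precedents. NP-hardness at inverse polynomial accuracy is known for the quantum analogue of (2) [11], and the penalties in Lemma 2.2 resemble the symmetry and uniformity tests of [12]. Random guesses that succeed with exponentially small probability were used by Khot and Naor [13]. Reducing a covariance before rounding is the idea behind [14–16]. Those papers condition or reweight solutions of high-level relaxations, whereas we branch on second moments.

Section 2 proves Theorem 1.1(a). Section 3 gives an algorithm for finding a negative value of a bi-quadratic form, and Section 4 uses it to prove Theorem 1.1(b).

We use the following notation. For a bi-quadratic form $W$ with partially symmetric tensor $\mathscr W=(w_{ijst})$, let
$$W(x,x';y,y')=\sum w_{ijst}x_iy_jx'_sy'_t,\qquad W(x,y)=W(x,x;y,y).$$
For matrices, $(\mathscr WX)_{jt}=\sum_{i,s}w_{ijst}X_{is}$, $(Y\mathscr W)_{is}=\sum_{j,t}w_{ijst}Y_{jt}$ and $W(X,Y)=(\mathscr WX)\cdot Y$. We put $\operatorname{Tr}W=W(I,I)$, and $\min W$ is the minimum over pairs of unit vectors. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\nabla P$ is the Jacobian of a map $P$. The letters $c,C,C_0,\dots$ denote absolute positive constants. As in [1], we ignore rounding errors in eigendecompositions and convex programs. Randomized algorithms succeed with probability at least $2/3$, which can be increased by repetition.

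## 2. LOWER BOUNDS

Both reductions in this section place a small hard form in a large space. Their strength is governed by the trace of the form.

*Lemma 2.1*
Let $W$ be a bi-quadratic form on $\Re^d\times\Re^d$. Let $\rho\ge d$, $\omega>0$ and $0<r\le1$ satisfy $r\rho^2\omega>\operatorname{Tr}W$. Extend $\mathscr W$ by zeros to an instance of (2) with $m=n=\rho$ and $p=q=0$. Then every $r$-approximation solution has a nonnegative value if $W\ge0$, and a negative value if $\min W\le-\omega$.

*Proof*
The first claim follows by decomposing $X$ and $Y$ into rank-one matrices. For the second, $\bar\phi=\operatorname{Tr}W/\rho^2$, so (3) gives $\phi(X,Y)\le(1-r)\operatorname{Tr}W/\rho^2-r\omega<0$. □

Consider 3-CNF formulas with $J$ clauses in which every variable occurs at least once and at most $D$ times. Let Gap$(\delta,D)$ be the problem of distinguishing satisfiable formulas from those in which every assignment violates at least $\delta J$ clauses.

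The Gap Exponential Time Hypothesis (Gap-ETH) [17, 18], in its bounded occurrence form, says that Gap$(\delta,D)$ needs time $2^{\Omega(J)}$ for some constants $\delta,D$. The weaker ETH says that 3-SAT needs time exponential in the number of variables. By sparsification [19] and the nearly linear PCP theorem [20], ETH implies that, for some constants $\delta,D$, Gap$(\delta,D)$ cannot be solved in time $2^{O(J^{1-\sigma})}$ for any $\sigma>0$.

*Lemma 2.2*
From an instance of Gap$(\delta,D)$ one can construct in polynomial time a bi-quadratic form $W$ on $\Re^d\times\Re^d$ with $d\le6J$ and $\operatorname{Tr}W\le9Dd^2$. If the formula is satisfiable, then $\min W=-\omega$, where $\omega=\delta/(516D)$. In the other case, $W\ge0$.

*Proof*
Use one coordinate for each variable, with $+1$ meaning true, and three coordinates $s_j,t_j,o_j$ for each clause $j$. Let $l_{j1},l_{j2},l_{j3}$ be the signed coordinates of its literals, and let $\bar o$ be the mean of the $o_j$. Define the quadratic form

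$$G=\sum_j(l_{j1}+l_{j2}+l_{j3}+s_j+t_j-o_j)^2+\sum_j(o_j-\bar o)^2.$$

By Cauchy–Schwarz, $0\le G(x)\le7D\|x\|^2$. Put

$$V(x,y)=G(x)\|y\|^2+\Big[\|x\|^2\|y\|^2-(x^\top y)^2\Big]+\Big[d\sum_ix_i^2y_i^2-(x^\top y)^2\Big]$$

and $W=V-\omega\|x\|^2\|y\|^2$. The three terms of $V$ are nonnegative, and their traces are at most $7Dd^2$, $d^2$ and $d^2$.

A satisfying assignment extends, with all $o_j=1$, to a sign vector $z$ with $G(z)=0$. Then $V(z,z)=0$, so $\min W=-\omega$.

In the other case, every sign vector $z$ satisfies $G(z)\ge\delta J\ge\delta d/6$. Indeed, we may assume $\bar o\ge0$, and then each violated clause contributes at least 1, whether $o_j=1$ or $o_j=-1$. Let $x,y$ be unit vectors with $x^\top y\ge0$, and let $\eta=V(x,y)$. Then $\|x-y\|^2\le2\eta$ and

$$d\sum_i(x_iy_i-1/d)^2=\Big[d\sum_ix_i^2y_i^2-(x^\top y)^2\Big]+(1-x^\top y)^2\le\eta.$$

Dividing $|a^2-1|\le|ab-1|+|a||a-b|$ by $1+|a|$ gives $\big||a|-1\big|\le|ab-1|+|a-b|$. Apply this with $a=\sqrt d\,x_i$ and $b=\sqrt d\,y_i$. For the sign vector $z$ of $x$, we get $\|x-z/\sqrt d\|^2\le6\eta$. Therefore

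$$\delta/6\le G(z/\sqrt d)\le2G(x)+2G(x-z/\sqrt d)\le2\eta+84D\eta\le86D\eta,$$

that is, $\eta\ge\omega$. □

For fixed $\delta$ and $D$, the ratio of trace to gap in Lemma 2.2 is $O(d^2)$. The next construction lowers it to $O(d^{3/2})$. For a symmetric trilinear form $T$ on $\Re^d$, let $\|T\|=\max_{\|u\|=1}T(u,u,u)$. By Banach's theorem [21], $|T(u,u,v)|\le\|T\|\|u\|^2\|v\|$.

*Hypothesis C*
There is $\delta>0$ such that no randomized algorithm distinguishes $\|T\|\le1$ from $\|T\|\ge1+\delta$ in time $2^{\delta d}$ times a polynomial in the input size.

This worst-case hypothesis holds if detecting a spike of norm $C\sqrt d$ in a Gaussian third-order tensor takes exponential time for a large constant $C$. The low-degree calculations in [22] support that conjecture.

*Lemma 2.3*
For $x=(x_0,u)$ and $y=(y_0,v)$ in $\Re^{1+d}$ and $\Lambda=\lceil\sqrt d\,\rceil$, let

$$\begin{aligned}W(x,y)={}&y_0^2\|u\|^2-2y_0T(u,u,v)+(u^\top v)^2\\&+\Lambda\|y_0u-x_0v\|^2+\Lambda^{-1}\big[\|u\|^2\|v\|^2-(u^\top v)^2\big].\end{aligned}$$

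Then $\operatorname{Tr}W\le7d^{3/2}$. If $\|T\|\le1$, then $W\ge0$. If $\|T\|\ge1+\delta$, then $\min W\le-\delta/2$.

*Proof*
The trace equals $2d+2\Lambda d+(d^2-d)/\Lambda\le7d^{3/2}$. If $u$ is a unit maximizer of $T$ and $x=y=(1,u)/\sqrt2$, then $W(x,y)=(1-\|T\|)/2$.

Suppose that $\|T\|\le1$. We may assume $u,v\ne0$. Let $s$ be the squared sine of their angle. Then $\|y_0u-x_0v\|^2\ge s\,y_0^2\|u\|^2$, so

$$W(x,y)\ge\|u\|^2\Big[(1+\Lambda s)y_0^2-2|y_0|\|v\|+(1-s+s/\Lambda)\|v\|^2\Big].$$

The bracket is nonnegative, because $(1-s+\Lambda s)(1-s+s/\Lambda)\ge1$ by Cauchy–Schwarz. □

*Proof of Theorem 1.1(a)*
By Lemmas 2.1 and 2.2, an algorithm with ratio $h(\rho)/\rho^2$ solves Gap$(\delta,D)$ in time $\rho^{O(1)}$ whenever $\rho\ge6J$ and $h(\rho)>CD^2J^2/\delta$.

For (i), take $\delta=1/J$ and $D=3J$, so that the problem is 3-SAT, and let $\rho$ be a large power of $J$. For (ii), take $\rho=\lceil2^{J^{1-\sigma}}\rceil$ with $(1-\sigma)(2+\epsilon)>2$. For (iii), take $\rho=\lceil2^{\sigma J}\rceil$ with $\sigma>0$ arbitrarily small. In each case the condition holds for large $J$, contradicting the hypothesis.

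For (iv), Lemmas 2.1 and 2.3 solve the problem in Hypothesis C whenever $\rho>d$ and $h(\rho)>14d^{3/2}/\delta$. For every fixed $\sigma>0$, this holds with $\rho=\lceil2^{\sigma d}\rceil$ and large $d$. □

## 3. FINDING A NEGATIVE VALUE OF A BI-QUADRATIC FORM

Let $\varepsilon,\varepsilon'$ denote independent uniform sign vectors of the appropriate length, and define

$$\nu(W)=\max\big\{E\|\mathscr W(\varepsilon\varepsilon'^\top)\|_*,\ E\|(\varepsilon\varepsilon'^\top)\mathscr W\|_*\big\}.$$

Our task in this section is to find a negative value of $W$ when $\min W\le-C\nu(W)\kappa^{-3/2}$. We use two standard facts; see [23].

- **Hypercontractivity.** A polynomial map $P$ of degree at most 2 in a Gaussian vector, or in independent signs, satisfies $(E\|P\|^4)^{1/2}\le9E\|P\|^2$.
- **Poincaré inequality.** For a Gaussian vector with covariance at most $I$, we have $E\|P\|^2\le\|EP\|^2+E\|\nabla P\|_F^2$.

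We also have

$$\|\mathscr W\|_F\le3\nu(W),\qquad E\|\mathscr W(a\varepsilon^\top)\|_*\le2\|a\|\nu(W),\tag{5}$$

and the second inequality holds on the $y$-side as well. For the first, $Z=\|\mathscr W(\varepsilon\varepsilon'^\top)\|_F$ satisfies $EZ^2=\|\mathscr W\|_F^2$ and $EZ^4\le9(EZ^2)^2$, by the fourth moment bound for sums of signs applied to $\varepsilon$ and $\varepsilon'$ in turn. Hölder's inequality then gives $EZ\ge\|\mathscr W\|_F/3$. For the second, apply Khintchine's inequality $E|b^\top\varepsilon|\ge\|b\|/2$ to a linear functional supporting the seminorm $a\mapsto E\|\mathscr W(a\varepsilon^\top)\|_*$ at $a$.

The following noncommutative Khintchine inequality is due to Lust-Piquard and Pisier [24] for $h=1$ and to Haagerup and Pisier [25, Theorem 3.6] for $h=2$. The version with signs is noted in the introduction of [25], and the real case follows by taking real parts.

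*Lemma 3.1*
Let $h\in\{1,2\}$, and let $Z=(Z_{i_1\dots i_h})$ be a family of real matrices with entries indexed by $(j,t)$. For $A\subseteq\{1,\dots,h\}$, let $\|Z\|_A$ be the nuclear norm of the array $Z$ arranged with row index $(j,(i_a)_{a\in A})$ and column index $(t,(i_a)_{a\notin A})$. Then there is a decomposition $Z=\sum_AZ^A$ with

$$\sum_A\|Z^A\|_A\le C\,E\Big\|\sum\varepsilon^1_{i_1}\cdots\varepsilon^h_{i_h}Z_{i_1\dots i_h}\Big\|_*,$$

where $\varepsilon^1,\dots,\varepsilon^h$ are independent sign vectors.

*Lemma 3.2*
Let $\nu(W)\le1$, and write $z=(u,v)\in\Re^n\times\Re^m$. The following maps can be computed in polynomial time.

(a) Maps $B,B',F$, bi-linear in $(u,v)$, and a linear map $S$, all of Frobenius norm at most $C$, such that
$$W(z)=\langle B(z),B'(z)\rangle+\langle u\otimes Sv,F(z)\rangle.$$

(b) For any $a=(a_x,a_y)$, a linear map $L$ and a bi-linear map $G$, with $\|L\|_F\le C\|a\|$ and $\|G\|_F\le C$, such that the cubic part of $z\mapsto W(a+z)$ equals $\langle Lz,G(z)\rangle$.

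*Proof*
The best decomposition in Lemma 3.1 is found by an SDP.

(a) Apply the lemma to $\mathscr W$ with $h=2$, and take the singular value decomposition of each piece. The pieces with $|A|=1$ give terms $\sigma_rB_r(u,v)B'_r(u,v)$. The other two give terms $\sigma_r(e_r^\top v)F_r(u,u,v)$ with $F_r$ trilinear. All factors have Frobenius norm one, and $\sum\sigma_r\le C$. Multiply each factor by $\sqrt{\sigma_r}$ and collect the factors into vector-valued maps. In the terms of the second kind, the coordinates of $F(z)$ are those of the vectors $\sqrt{\sigma_r}F_r(\cdot,u,v)$.

(b) The cubic part is $2W(a_x,u;v,v)+2W(u,u;a_y,v)$. Apply the lemma with $h=1$ to the first summand. By (5), it becomes $\sum\sigma_r(e_r^\top v)G_r(u,v)$, with factors of norm one and $\sum\sigma_r\le C\|a\|$. Treat the second summand symmetrically, collect the factors as before, and rescale. □

For $K\ge1$, let
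$$\mathscr M_K=\{(\mu,Z)\mid Z\succeq\mu\mu^\top,\ \operatorname{Tr}Z\le K\}.$$
We regard its elements as first and second moments, with covariance $\Sigma=Z-\mu\mu^\top$.

*Lemma 3.3*
Let $\mathscr C\subseteq\mathscr M_K$ be a closed convex set containing an unknown point $(z^*,z^*z^{*\top})$. Then a point of $\mathscr C$ with $\Sigma\preceq I$ can be found by solving $2^{O(K)}$ convex programs, each over $\mathscr C$ with at most $40K$ additional linear inequalities.

*Proof*
The function
$$\Phi(\mu,Z)=\ln\det(I+\Sigma)=\ln\det\begin{bmatrix}1&\mu^\top\\ \mu&I+Z\end{bmatrix}$$
is concave, and $0\le\Phi\le K$ on $\mathscr M_K$. We build a ternary tree of convex sets with root $\mathscr C$. At each nonempty node, compute a point $(\mu,Z)$ maximizing $\Phi$ to within $10^{-3}$. If $\Sigma\preceq I$, stop.

Otherwise, choose a unit vector $e$ with $\lambda:=e^\top\Sigma e>1$. Form three children by imposing on $(\mu',Z')$ one of the inequalities

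$$e^\top(\mu'-\mu)\ge\frac{\sqrt\lambda}3,\qquad e^\top(\mu'-\mu)\le-\frac{\sqrt\lambda}3,\qquad e^\top(Z'-2\mu'\mu^\top+\mu\mu^\top)e\le\frac\lambda4.\tag{6}$$

If the node contains $(z^*,z^*z^{*\top})$, so does one of its children.

We claim that $\Phi':=\Phi(\mu',Z')\le\Phi-1/40$ at every point of every child, where $\Phi=\Phi(\mu,Z)$. Put $A=I+\Sigma$, $A'=I+\Sigma'$, $s=e^\top Ae$, $s'=e^\top A'e$ and $b=\mu'-\mu$. At the midpoint of the two points, the matrix $I+\Sigma$ equals $H+bb^\top/4$, where $H=(A+A')/2$. If $t_i$ are the eigenvalues of $A^{-1}A'$, then

$$\frac{\det H}{\sqrt{\det A\det A'}}=\prod_i\frac{1+t_i}{2\sqrt{t_i}}\ge\frac{s+s'}{2\sqrt{ss'}},$$

because every factor is at least one and $s'/s$ lies between the extreme $t_i$. Also $b^\top H^{-1}b\ge(e^\top b)^2/(e^\top He)$. Hence

$$\exp\Big(\Phi_{\rm mid}-\frac{\Phi+\Phi'}2\Big)\ge\frac{s+s'+(e^\top b)^2/2}{2\sqrt{ss'}}.$$

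In the first two children, $(e^\top b)^2/2\ge\lambda/18\ge s/36$. In the third, $s'\le1+\lambda/4\le5s/8$. In all cases the right side is at least $\sqrt{37/36}$. Since $\Phi_{\rm mid}\le\Phi+10^{-3}$, the claim follows.

Thus no nonempty node has depth greater than $40K$. A branch containing $(z^*,z^*z^{*\top})$ must therefore reach a point with $\Sigma\preceq I$ by that depth. □

*Remark 3.1*
The point $(z^*,z^*z^{*\top})$ always satisfies one inequality in (6) with margin $1/15$. In the application below it also satisfies the inequality defining $\mathscr C$ with slack. The sets on the corresponding branch therefore contain balls large enough for the ellipsoid method, and nodes where that method fails can be discarded.

We can now prove the main result of this section.

*Theorem 3.1*
There is a constant $C_0$ with the following property. Let $\kappa\ge1$ be an integer, and suppose that $\nu(W)\le1$ and $\min W\le-C_0\kappa^{-3/2}$. Then unit vectors $x,y$ with $W(x,y)<-\kappa^{-3/2}$ can be found in randomized time $2^{O(\kappa)}$ times a polynomial in the input size.

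*Proof*
Fix $w^*=(x^*,y^*)$ with $\|x^*\|^2=\|y^*\|^2=\kappa$ and $W(w^*)\le-C_0\sqrt\kappa$. We describe one trial and show that it succeeds with probability at least $e^{-4\kappa}/4$.

*Step 1: a quadratic model.* Take $B,B',F,S$ from Lemma 3.2(a), and put $H=(B,B',F)$. Define $R\succeq0$ by
$$z^\top Rz=\|\nabla H(z)\|_F^2+\|Sv\|^2,$$
so that $\operatorname{Tr}R\le C$. Let $\Pi$ be the projector onto the $\kappa$ leading eigenvectors of $R$, with $\Pi=I$ if $\kappa\ge n+m$.

Draw independent $\xi^1,\xi^2\sim N(0,I_{n+m})$, and put $a=\Pi\xi^1$ and $b=\xi^2-a$. Take $L,G$ from Lemma 3.2(b) for this $a$. Comparing the terms of degrees 3 and 4 shows that

$$\begin{aligned}W(a+z)={}&\psi(z)+\langle B(z)-B(b),B'(z)-B'(b)\rangle\\&+\langle u\otimes Sv,F(z)-F(b)\rangle+\langle L(z-b),G(z-b)\rangle\end{aligned}$$

for a computable polynomial $\psi$ of degree at most 2. With

$$P(z)=\big(H(z)-H(b),\ G(z-b),\ Sv,\ \kappa^{-1/2}L(z-b)\big),$$

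it follows that $|W(a+z)-\psi(z)|\le\frac12\sqrt{\kappa+\|z\|^2}\,\|P(z)\|^2$. By Cauchy–Schwarz and hypercontractivity, every possibly degenerate Gaussian vector $z$ with $E\|z\|^2\le20\kappa$ satisfies

$$|EW(a+z)-E\psi(z)|\le21\sqrt\kappa\,E\|P(z)\|^2.\tag{7}$$

*Step 2: a good event.* Put $z^*=w^*-a$. Let $\mathscr E$ be the event

$$\|a\|^2\le20\kappa,\qquad\|z^*\|^2\le20\kappa,\qquad\|P(z^*)\|^2+\|\nabla P(z^*)\|_F^2\le C_1.$$

Suppose for the moment that instead $\xi^i=w^*+g^i$, with $g^1,g^2$ independent standard Gaussian vectors. Then $z^*=(I-\Pi)w^*-\Pi g^1$ and $b=z^*+g^2$. The eigenvalues of $R$ outside the range of $\Pi$ are at most $\operatorname{Tr}R/\kappa$, so

$$E\|a\|^2\le3\kappa,\qquad E\|z^*\|^2\le3\kappa,\qquad E\,z^{*\top}Rz^*\le3\operatorname{Tr}R.$$

The maps $L,G$ and the vector $z^*=(u^*,v^*)$ do not depend on $g^2$. Averaging over $g^2$ gives

$$\begin{aligned}E_{g^2}\|P(z^*)\|^2&=\|\nabla H(z^*)\|_F^2+\|H\|_F^2+\|G\|_F^2+\|Sv^*\|^2+\|L\|_F^2/\kappa,\\E_{g^2}\|\nabla P(z^*)\|_F^2&=\|\nabla H(z^*)\|_F^2+2\|G\|_F^2+\|S\|_F^2+\|L\|_F^2/\kappa.\end{aligned}$$

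Both right sides have expectation at most $C$ over $g^1$. By Markov's inequality, $\mathscr E$ has probability at least $1/2$ under this shifted law if $C_1$ is large.

The density of the shifted law with respect to the true law has second moment $e^{2\|w^*\|^2}=e^{4\kappa}$. By Cauchy–Schwarz, the true probability of $\mathscr E$ is at least $e^{-4\kappa}/4$. From now on, assume that $\mathscr E$ holds.

*Step 3: a convex relaxation.* For a random vector $z$ with moments $(\mu,Z)\in\mathscr M_{20\kappa}$, define

$$f(\mu,Z)=E\psi(z)+21\sqrt\kappa\,\big(\|EP(z)\|^2+E\|\nabla P(z)\|_F^2\big).$$

Each expectation here is affine in $(\mu,Z)$, so $f$ is well defined and convex. Applying (7) to the point mass at $z^*$ gives
$$f(z^*,z^*z^{*\top})\le W(w^*)+42C_1\sqrt\kappa.$$
Set $C_0=42C_1+5001$. Then Lemma 3.3 applies to $\mathscr C=\{f\le-5000\sqrt\kappa\}$ and returns a point $(\mu,Z)\in\mathscr C$ with $\Sigma\preceq I$.

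*Step 4: rounding.* Let $z\sim N(\mu,\Sigma)$ and $w=(x,y)=a+z$. By (7) and the Poincaré inequality,
$$EW(w)\le f(\mu,Z)\le-5000\sqrt\kappa.$$
Moreover $E\|w\|^2\le80\kappa$, so
$$E\|x\|^2\|y\|^2\le\tfrac14E\|w\|^4\le\tfrac34(80\kappa)^2=4800\kappa^2.$$
Hence the quartic polynomial $W(x,y)+\kappa^{-3/2}\|x\|^2\|y\|^2$ has negative expectation.

Write $z=\mu+\Sigma^{1/2}g$. Replace the coordinates of $g$ by independent variables equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. This preserves all moments up to order four. The method of conditional expectations now finds, in polynomial time, a point where the quartic is negative. Normalizing $x$ and $y$ gives the required pair.

Repeating the trial $O(e^{4\kappa})$ times completes the proof. □

## 4. APPROXIMATION SOLUTION OF THE BI-LINEAR SDP

Let $\Delta=\bar\phi-\phi_{\min}$. We begin with a simple form of the inner and outer ball argument of [1, 2].

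*Lemma 4.1*
A $(1-\gamma)^2/(3mn)$-approximation solution of (2) can be found in polynomial time.

*Proof*
Write $X=I/n+A$ and $Y=I/m+B$ with $A,B$ symmetric and traceless. Then
$$\phi(X,Y)-\bar\phi=\phi(A,B)+\phi(A,I/m)+\phi(I/n,B).$$
Let $\sigma$ be the largest of the maxima of these three terms over $\|A\|_F,\|B\|_F\le1$. Every feasible pair lies in these balls, so $\Delta\le3\sigma$.

Since $\|M^k\|_F\le\gamma n$ and $\|N^l\|_F\le\gamma m$, all pairs with $\|A\|_F\le(1-\gamma)/n$ and $\|B\|_F\le(1-\gamma)/m$ are feasible. If a linear term attains $\sigma$, minimize it over its small ball and set the other matrix to zero. Otherwise, minimize $\phi(A,B)$ over the small balls by a singular value decomposition, and take the better of $(A,B)$ and $(-A,-B)$. □

For a target $\alpha>0$, define

$$W(X,Y)=\phi(X,Y)-(\bar\phi-\alpha)\operatorname{Tr}X\operatorname{Tr}Y,\qquad\tau:=\operatorname{Tr}W=\alpha mn.$$

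Let $\mathscr K=\{X\succeq0\mid M^k\cdot X\le\operatorname{Tr}X\text{ for all }k\}$ be the cone generated by $\mathscr X$, and let $\mathscr K'$ be the cone generated by $\mathscr Y$. A *witness* is a pair in $\mathscr K\times\mathscr K'$ with $W(X,Y)<0$. After normalization, it is a feasible pair of value less than $\bar\phi-\alpha$.

Let $0<\theta\le1$. Call a subspace $U\subseteq\Re^n$, with a chosen orthonormal basis, *$\theta$-admissible* if:

- $I+\theta A\in\mathscr K$ for every symmetric $A$ supported on $U$ with $\|A\|\le1$;
- $I+\theta zz^\top\in\mathscr K$ with probability at least $1-1/(42\rho^2)$, where $z=(\varepsilon+\varepsilon')/\sqrt2$ in the basis of $U$.

Define admissibility of $U'\subseteq\Re^m$ in the same way. We write $A|_U$ for the compression of $A$ to $U$.

*Lemma 4.2*
Let $U,U'$ be $\theta$-admissible, and let $W_0$ be the restriction of $W$ to $U\times U'$. Then a witness can be found in randomized polynomial time, unless

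$$\theta\|(\mathscr WI)|_{U'}\|_*\le\tau,\qquad\theta\|(I\mathscr W)|_U\|_*\le\tau,\qquad\theta^2\nu(W_0)\le3\tau.\tag{8}$$

*Proof*
Put $\Gamma(X)=\theta\|(\mathscr WX)|_{U'}\|_*-W(X,I)$. If $B$ is minus the matrix sign of $(\mathscr WX)|_{U'}$, then $W(X,I+\theta B)=-\Gamma(X)$. Thus any $X\in\mathscr K$ with $\Gamma(X)>0$ gives a witness. Taking $X=I$ deals with the first inequality in (8), and the second is symmetric.

Suppose that these two hold, but $\theta^2\nu>3\tau$, where $\nu=\nu(W_0)$. By symmetry, assume that $\nu=E\|\mathscr W_0(\varepsilon\varepsilon'^\top)\|_*$. Put $z_\pm=(\varepsilon\pm\varepsilon')/\sqrt2$ and $X_\pm=I+\theta z_\pm z_\pm^\top$. These two matrices have the same law, and their difference is $\theta(\varepsilon\varepsilon'^\top+\varepsilon'\varepsilon^\top)$. Hence $E\|(\mathscr WX_+)|_{U'}\|_*\ge\theta\nu$. Also
$$EW(X_+,I)=\tau+\theta\operatorname{Tr}\big((I\mathscr W)|_U\big)\le2\tau.$$
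Therefore $E\,\Gamma(X_+)\ge\theta^2\nu/3$. On the other hand, (5) and $\|z_+\|^2\le2\rho$ give

$$\Gamma(X_+)\le\|z_+\|^2\big(\theta^2\sqrt\rho\,\|\mathscr W_0\|_F+\tau\big)\le7\rho^2\theta^2\nu.$$

So $\Gamma(X_+)>0$ with probability at least $1/(21\rho^2)$. With probability at least $1/(42\rho^2)$ we also have $X_+\in\mathscr K$, and $O(\rho^2)$ samples suffice. □

The next lemma finds subspaces that retain the objective and on which the side constraints are harmless.

*Lemma 4.3*
For $0<\beta\le1$, one can compute in polynomial time subspaces $U,U'$ of dimension at most $\beta^{-3}$ with the following properties.

(a) Their projectors satisfy $M^k\cdot\Pi_U\le\beta^{-3}$ and $N^l\cdot\Pi_{U'}\le\beta^{-3}$ for all $k,l$.

(b) For every $(X,Y)\in\mathscr X\times\mathscr Y$ there are $\tilde X,\tilde Y\succeq0$, supported on $U,U'$ and of trace at most one, with $|W(X,Y)-W(\tilde X,\tilde Y)|\le6\beta\|\mathscr W\|_F$.

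*Proof*
Define $R\succeq0$ by $u^\top Ru=\sum_{j,s,t}(\sum_iw_{ijst}u_i)^2$. Then $\operatorname{Tr}R=\|\mathscr W\|_F^2$ and $\|\mathscr W(uu'^\top)\|_F\le\|R^{1/2}u\|\|u'\|$.

Let $G$ minimize the convex function $R\cdot(G+\beta^2I)^{-1}$ over $\mathscr X$, and put $H=(G+\beta^2I)^{-1}$. The optimality condition gives

$$R\cdot HXH\le R\cdot HGH\le\frac{\operatorname{Tr}R}{4\beta^2}\qquad(X\in\mathscr X).\tag{9}$$

Let $U$ be spanned by the eigenvectors of $G$ with eigenvalues at least $\beta^3$. Then $\Pi_U\preceq\beta^{-3}G$, which gives (a) and the dimension bound.

The matrix $T=\Pi_UGH$ is a symmetric contraction with range $U$, and
$$I-T=\beta^2H+(I-\Pi_U)GH.$$
The last term has norm at most $\beta$. Together with (9), this gives $\|R^{1/2}(I-T)X^{1/2}\|_F\le\frac32\beta\|\mathscr W\|_F$.

Put $\tilde X=TXT$, and write $X=\sum_ix^i(x^i)^\top$. Then $X-\tilde X$ is the symmetric part of $\sum_i(x^i-Tx^i)(x^i+Tx^i)^\top$. By Cauchy–Schwarz, $\|\mathscr W(X-\tilde X)\|_F\le3\beta\|\mathscr W\|_F$. Construct $U'$ and $\tilde Y$ in the same way. Since $\|Y\|_F,\|\tilde X\|_F\le1$, (b) follows. □

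*Theorem 4.1*
Let $\kappa\ge1$ be an integer with $\kappa^{3/2}\le mn$, and put $\ell=4\ln(60\rho^2(p+q+1))$. Suppose that Assumption 1 holds, and that either $p=q=0$ or

$$4\kappa^9\ell^{12}\le(1-\gamma)^{13}\min\{m,n\}.\tag{10}$$

Then a $c\kappa^{3/2}/(mn)$-approximation solution of (2) can be found in randomized time $2^{O(\kappa)}$ times a polynomial in the input size.

*Proof*
We may assume $\Delta>0$. Put $C_2=3C_0+54$. Lemma 4.1 determines $\Delta$ up to a polynomial factor. By trying $O(\ln(2\rho))$ values in geometric progression, we may therefore assume that
$$\Delta/2\le\alpha(1+C_2mn\kappa^{-3/2})\le\Delta.$$
Then $\alpha\ge c\kappa^{3/2}\Delta/(mn)$, so it suffices to find a witness. An optimal pair of (2) satisfies

$$W(X^*,Y^*)=\alpha-\Delta\le-C_2\tau\kappa^{-3/2}.\tag{11}$$

The algorithm runs all the searches below and keeps the best feasible pair, so it need not know which case occurs.

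Suppose first that (10) holds, and put $\theta=(1-\gamma)/\ell$. We check that $\Re^n$ is $\theta$-admissible; the same argument applies to $\Re^m$. The first condition follows from $(1+\theta)\gamma\le1-\theta$. For the second, $e^\top z$ is subgaussian with parameter one for every unit vector $e$, so $E\exp((e^\top z)^2/4)\le\sqrt2$. Since $\operatorname{Tr}M^k\le n$, Jensen's inequality gives $E\exp(z^\top M^kz/(4n))\le\sqrt2$. Thus, except with probability $\sqrt2\,pe^{-\ell/4}\le1/(42\rho^2)$, all $z^\top M^kz$ are at most $\ell n$. In that event $M^k\cdot(I+\theta zz^\top)\le n$ for all $k$, as required.

By Lemma 4.2 and (5), either we find a witness or $\|\mathscr W\|_F\le9\tau/\theta^2$. In the latter case, apply Lemma 4.3 with $\beta=\theta^2\kappa^{-3/2}$. The error in part (b) is at most $54\tau\kappa^{-3/2}$. By (11), the restriction $W_0$ of $W$ to $U\times U'$ satisfies

$$\min W_0\le-3C_0\tau\kappa^{-3/2}.\tag{12}$$

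If $A$ is symmetric and supported on $U$, with $A\succeq-I$ and $\|A\|\le2\beta^{-3}$, then (10) gives
$$M^k\cdot A-\operatorname{Tr}A\le4\beta^{-6}\le(1-\gamma)n.$$
Hence $I+A\in\mathscr K$, and the same holds on $U'$. Both $2\dim U$ and $t:=2\kappa^{3/2}$ are at most $2\beta^{-3}$. It follows that $U,U'$ are 1-admissible, and that

$$I+txx^\top\in\mathscr K,\qquad I+tyy^\top\in\mathscr K'\qquad\text{for all unit }x\in U,\ y\in U'.\tag{13}$$

If instead $p=q=0$, take $U=\Re^n$ and $U'=\Re^m$. Then 1-admissibility, (12) and (13) are immediate.

Now apply Lemma 4.2 to $U,U'$ with parameter 1. Either we find a witness, or (8) holds with $\theta=1$. In the latter case, by (12), Theorem 3.1 applies to $W_0/(3\tau)$. It returns unit vectors $x\in U$ and $y\in U'$ with $W(x,y)<-3\tau\kappa^{-3/2}$. The first two inequalities in (8) then give

$$W(I+txx^\top,I+tyy^\top)\le\tau+2t\tau-3t^2\tau\kappa^{-3/2}=\tau(1-4t)<0.$$

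By (13), this pair is a witness. □

*Proof of Theorem 1.1(b)*
For bounded $\rho$, Lemma 4.1 suffices. It also suffices if $\min\{m,n\}<\rho^{9/10}$, since its ratio is then at least $\rho^{-59/30}/3$. Otherwise, take $\kappa=\lceil\ln\rho\rceil$. We have $\ell=O(\rho^{1/30})$, so
$$4\kappa^9\ell^{12}(1-\gamma)^{-13}=O\big(\rho^{5/6}(\ln\rho)^9\big).$$
Thus (10) holds for large $\rho$, and Theorem 4.1 applies. □

*Remark 4.1*
(a) For $p=q=0$, all these results apply to the original problem (1), and hence to the bound of [2]. (b) The exponent $1/30$ has not been optimized, and we make no claim about the best ratio when $\gamma$ is closer to one. (c) It remains open whether Gap-ETH alone excludes a gain between $(\ln\rho)^{3/2}$ and $(\ln\rho)^2$.
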